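# Testing a component of a generalized additive model: the optimal rate can depend on the link and on the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether one covariate affects a regression function, against generalized additive alternatives with $d\ge2$ periodic components of Hölder smoothness $\beta$. The design density is known and bounded away from zero and infinity. The null hypothesis leaves the effect of the other covariates unrestricted.

For inverse links that are constant up to a threshold and then grow like $t^\gamma$, we find the minimax $L_2$ separation rate, up to a logarithmic factor, for all $\beta>0$, $\gamma\ge1$ and $d\ge 2$. It can be slower than the univariate testing rate and can depend on $d$. For $\gamma=1$ and $1\le\beta\le2$ it is $n^{-\theta}$ with
$$\theta=\frac{4\beta+1}{8\beta+6-2/(2^d-1)}.$$
The univariate exponent holds for all $\beta$ and $d$ if and only if $\gamma\ge2$. For $1/4\le\beta\le2$, the best exponent valid for all known monotone Lipschitz inverse links and all dimensions is $(4\beta+1)/(8\beta+6)$.

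*MSC:* primary 62G10; secondary 62C20; 62G08

*Keywords:* Dimensionality reduction; Generalized additive models; Marginal integration; Minimax testing; Variable selection

## 1. Introduction

Additive structure promises that a regression on many covariates can be analysed as accurately as a regression on one. For the generalized additive model
$$m(x)=E(Y\mid X=x)=F\{f_1(x_1)+\dots+f_d(x_d)\},\tag{1}$$
with a nondecreasing inverse link $F$, this is the dimensionality reduction principle of Stone (1985, 1986). In estimation the principle is robust. Components of smoothness $\beta$ give the $L_2$ rate $n^{-\beta/(2\beta+1)}$ for $m$ in every dimension. The entropy argument behind this works for any known Lipschitz $F$, and extends to unknown smooth links (Horowitz and Mammen, 2007; Baraud and Birgé, 2014).

In testing, the univariate benchmark is $n^{-2\beta/(4\beta+1)}$ (Ingster and Suslina, 2003). For the identity link, component tests with univariate rates were given by Härdle et al. (2001), Fan and Jiang (2005) and Chatla (2022). Kotekal and Gao (2023) treat detection with many covariates. Yang et al. (2003) developed marginal integration tests for a general monotone link $G=F^{-1}$, with variable selection as a main application.

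In all this work on testing, the slope of $F$ stays away from zero. An effect of $x_1$ is then present at every value of the other covariates, and it survives averaging over them. This excludes threshold regression, binary responses with a background probability, and the power links $G(m)=(m-b)^{1/\gamma}$ when the mean rests at its floor $b$ on part of the domain.

We show that the principle can fail for testing once this restriction is dropped, and we determine what replaces it. We work with a known design density and periodic components, and test the hypothesis that $m$ does not depend on $x_1$. Theorem 1 gives the minimax exponent for links with a floor. Theorem 2 gives the largest loss over all monotone Lipschitz inverse links and all dimensions, for $1/4\le\beta\le2$.

The closest mechanism in the literature is the detection of a planted submatrix or subtensor (Butucea and Ingster, 2013; Luo and Zhang, 2022). From that work we take the idea of combining a sum statistic with a scan over product sets. Pananjady and Samworth (2022) use planted subtensors for monotone arrays with unknown orderings. In our least favourable problem a planted box is present under both hypotheses, and what matters is whether it can be located. This leads to boxes whose sides have different orders of magnitude. A different loss of the univariate rate, for estimating composite functions in the supremum norm, was found by Juditsky et al. (2009).

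Section 2 gives the setting and the test. Section 3 states the main theorem, and Section 4 treats arbitrary monotone links and the limits of the results. The proofs are in the appendix.

## 2. Marginal integration over selected boxes

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in\mathbb T^d$, where $\mathbb T=\mathbb R/\mathbb Z$ and $d\ge2$ is fixed. Write $x=(x_1,z)$. Lebesgue measure is $|\cdot|$ and its $L_2$ norm is $\|\cdot\|$.

With $r=\lceil\beta\rceil$, let $\Sigma(\beta,L)$ consist of the functions on $\mathbb T$ whose derivatives of orders $0,\dots,r-1$ are bounded by $L$, the last being Hölder continuous with exponent $\beta-r+1$ and constant $L$. Fix $M\ge3$. We use the following assumptions.

- **(A1)** $X$ has a known density $\varphi$ with $M^{-1}\le\varphi\le M$.
- **(A2)** $E(e^{|Y|}\mid X)\le M$.
- **(A3)** Model (1) holds with $f_1,\dots,f_d\in\Sigma(\beta,L)$.
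- **(A4)** $F$ is absolutely continuous, $F(t)=b\in(0,1)$ for $t\le0$, and $M^{-1}t^{\gamma-1}\le F'(t)\le Mt^{\gamma-1}$ for $0<t\le dL$, where $\gamma\ge1$.

Examples of A4 are $b+t_+^\gamma$ and, with $\gamma=1$, the logistic or normal distribution function evaluated at $t_+$.

Since $f_1$ is not identified where $F$ is flat, we measure its effect on the scale of $m$:
$$\Delta(m)^2=\int\Big\{m(x_1,z)-\int m(u,z)\,du\Big\}^2dx_1\,dz.$$
For a link with slope bounded above and below, $\Delta(m)$ is equivalent to $\|f_1-\int f_1\|$. Under A1 and A2 we test
$$\mathrm H_0:\ \Delta(m)=0\qquad\text{against}\qquad \mathrm H_1(\rho):\ \text{A3 holds and }\Delta(m)\ge\rho .$$

A *cell* is a dyadic interval of length at least $n^{-3-2/\beta}$. A *box* is a product set $B=B_1\times\dots\times B_d$. A *$k$-modification* of $B$ replaces some of its factors by nonempty unions of at most $k$ cells.

Split the sample into $d$ parts of size $N=\lfloor n/d\rfloor$, and put $\tilde Y_i=Y_i/\varphi(X_i)$. Let $m[B]$ be the average of $m$ over $B$. On a given part, estimate it by $\hat m[B]$, the value of $(N|B|)^{-1}\sum_i\tilde Y_i1_B(X_i)$ truncated to $[-M,M]$.

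The first $d-1$ parts select boxes. Start with $\mathcal B_0=\{\mathbb T^d\}$. In round $l=1,\dots,d-1$, consider every $B\in\mathcal B_{l-1}$, every nonempty $J\subset\{2,\dots,d\}$, and every choice of cell lengths $g_j$ and powers of two $1\le k_j\le1/g_j$ for $j\in J$. Replace each $B_j$, $j\in J$, by a union of exactly $k_j$ cells of length $g_j$, choosing these unions jointly to maximize $\hat m$ on part $l$. Add the resulting boxes to $\mathcal B_{l-1}$ to obtain $\mathcal B_l$.

For $B\in\mathcal B_{d-1}$ and a cell length $g$, let $\Pi$ be the orthogonal projection onto the functions $u(x_1)1_B(x)$ with $\int u=0$ and $u$ constant on cells of length $g$. Writing $\Pi(x,x')$ for its kernel, compute on part $d$
$$T(B,g)=\frac1{N(N-1)}\sum_{i\ne i'}\tilde Y_i\tilde Y_{i'}\Pi(X_i,X_{i'}).$$
This is a quadratic marginal integration statistic, with the integration confined to $B$. The number of pairs $(B,g)$ is at most $\ell_n=(\log n)^C$ for some $C\ge1$.

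**Lemma 1.** *Assume A1 and A2. There is a constant $C_0$ such that, with probability at least $1-1/n$, the estimates on part $l$ satisfy*
$$|\hat m[B']-m[B']|\le e(k,B'):=C_0\Big(\frac{k\log n}{n|B'|}\Big)^{1/2}\tag{2}$$
*for all $l\le d$, all $k\ge1$ and all $k$-modifications $B'$ of boxes in $\mathcal B_{l-1}$. Conditionally on the first $d-1$ parts,*
$$ET(B,g)=\|\Pi m\|^2,\qquad \operatorname{Var}T(B,g)\le C\Big(\frac{\|\Pi m\|^2}{n}+\frac1{n^2g}\Big).\tag{3}$$

The test rejects if, for some $B\in\mathcal B_{d-1}$, one of the following occurs on part $d$.

- **(T1)** $T(B,g)>\ell_n/(n\sqrt g)$ for some $g$.
- **(T2)** For some $k$, two $k$-modifications $B',B''$ of $B$ that differ only in their first factor satisfy $|\hat m[B']-\hat m[B'']|>e(k,B')+e(k,B'')$.

The test uses neither $F$ nor $\gamma$. It uses $\beta$ only through the shortest cell length.

## 3. Hypothesis testing on a component

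Put $s=\beta\gamma$, $\sigma=\max(1,\beta/2)$ and $R=(1+\sigma)^{d-1}$. Define
$$a_1=\frac1{2R},\quad q_1=\frac12-a_1,\qquad a_2=\frac1{(1+\sigma)(2R-1)},\quad q_2=\frac R{2R-1}-a_2,$$
and
$$\xi=\max\Big\{\frac1{4\beta},\ \frac{1-a_1}{2s+q_1},\ \frac{1-a_2}{2s+q_2}\Big\},\qquad\theta=\frac1{2+2\xi}.\tag{4}$$
The first term of the maximum corresponds to the univariate exponent $2\beta/(4\beta+1)$.

**Theorem 1.** *Let $d\ge2$ and $\beta>0$, and assume A1, A2 and A4.*

*(a) For some constant $C_*$, both error probabilities of the test tend to zero, uniformly over $\mathrm H_0$, over $\mathrm H_1(n^{-\theta}\log^{C_*}n)$ and over the links in A4.*

*(b) For each such $\varphi$ and $F$, and each $\alpha<1$, there is $c>0$ with the following property. For large $n$, the two maximal error probabilities of any test of $\mathrm H_0$ against $\mathrm H_1(cn^{-\theta})$ sum to at least $\alpha$. This holds even if $F$ is known and $Y$ is binary.*

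Comparing the three terms in (4) gives the next statement.

**Corollary 1.** *In the setting of Theorem 1, $\theta$ equals the univariate exponent if and only if*
$$\gamma\ge\max_{i=1,2}\{2-2a_i-q_i/(2\beta)\}.$$
*This holds for all $\beta$ and $d$ if and only if $\gamma\ge2$. For $\gamma=1$ it holds if and only if $\beta\le1/4$. For $\gamma=1$ and $1\le\beta\le2$,*
$$\theta=\frac{4\beta+1}{8\beta+6-2/(2^d-1)}.$$

Among the power links, the square root link is therefore the boundary case. Table 1 shows some exponents for $\gamma=1$. In these cases each further covariate costs a power of $n$, although it costs none in estimation.

*Table 1. Minimax testing exponents for $\gamma=1$.*

| | univariate | $d=2$ | $d=3$ | $d=4$ | $d\to\infty$ |
|---|---|---|---|---|---|
| $\beta=1$ | 2/5 | 3/8 | 35/96 | 75/208 | 5/14 |
| $\beta=2$ | 4/9 | 27/64 | 63/152 | 135/328 | 9/22 |

The term $2^d$ has an informal explanation. Let $f_j$ consist of bumps of width $h$ on a random set of measure $p_j$, with $p_1\ge\dots\ge p_d$. The floor can erase everything except the box on which all $d$ components have a bump. Ordinary marginal integration then dilutes the effect of $x_1$ by the factor $p_2\cdots p_d$.

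To avoid this dilution, one must locate some sides of the box. Let $A/h$ be the total squared signal-to-noise ratio. Integrating out the sides $1,\dots,j-1$ leaves $Ap_1\cdots p_{j-1}/h$, while locating the remaining sides costs about $p_j/h$ parameters. All these searches are on the verge of failure when $p_j=Ap_1\cdots p_{j-1}$, that is, when $p_j=A^{2^{j-1}}$. For $\beta>2$ the worst case has wide bumps of which only the tips cross the threshold, and the base $2$ becomes $1+\beta/2$.

## 4. Discussion of extensions

Monotonicity alone limits the loss, whatever the shape of the link.

**Theorem 2.** *Let $1/4\le\beta\le2$ and assume A1 and A2. In place of A4, let $F$ be known, nondecreasing and $M$-Lipschitz, with $|F(0)|\le M$. Put $\theta_\infty=(4\beta+1)/(8\beta+6)$. For every $d$ there are a constant $C_*$ and a test whose error probabilities tend to zero uniformly over $\mathrm H_0$ and $\mathrm H_1(n^{-\theta_\infty}\log^{C_*}n)$. If $\beta\le1$, one test does this for all such $F$ simultaneously.*

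*No larger exponent is valid for all $d$, even for the single link $F(t)=1/2+t_+$.*

The null regression functions used for Theorem 1(b) have the form (1) with a monotone Lipschitz inverse link, which in general differs from $F$. So if the link is unknown, both hypotheses may be confined to the generalized additive model. For Lipschitz components and an unknown monotone Lipschitz inverse link, the minimax exponent therefore lies between $5/14$ and $5/\{14-2/(2^d-1)\}$.

If $d=2$, $\gamma=1$ and $\beta\le1$, these null functions can also be written with $F$ itself, because $F$ has a Lipschitz inverse on $[b,F(dL)]$. Thus the univariate rate can be lost even when both hypotheses share one known link. For general parameters we do not prove the lower bound against that smaller null hypothesis.

Three further limits should be noted. We do not determine the logarithmic factors. The upper bounds do not cover an unknown design density or nonperiodic components. Finally, the tests use exhaustive search, and we make no claim about efficient computation.

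## Appendix

Put $\tau=1/\sigma=\min(1,2/\beta)$, and let $n$ be large. Constants $c,C>0$ depend only on $\beta,\gamma,d,L,M$, and in the lower bound also on $F$. They do not depend on the tuning constants $C_*$, $C_1$ and $c_0$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$.

**Proof of Lemma 1.** For a fixed function $\phi$ with $|\phi|\le1$, A1 and A2 give $E|\tilde Y\phi(X)|^k\le k!\,C^k\|\phi\|^2$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
$$\Big|\frac1N\sum_i\tilde Y_i\phi(X_i)-\int m\phi\Big|\le C\big(\|\phi\|\sqrt{y/n}+y/n\big).\tag{A.1}$$
A box has at most $e^{Ck\log n}$ $k$-modifications. Condition on the earlier parts, take $\phi=1_{B'}$ and $y$ a large multiple of $k\log n$, and use a union bound. This gives (2) when $y\le n|B'|$. Otherwise (2) follows from the truncation.

The kernel of $T(B,g)$ has mean $\|\Pi m\|^2$ and second moment at most $C\iint\Pi^2\le C/g$. Its conditional mean given one observation is $\tilde Y\,\Pi m(X)$, with second moment at most $C\|\Pi m\|^2$. Hoeffding's variance formula gives (3). □

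The next two lemmas describe the upper level sets of a component.

**Lemma A.1.** *Let $f\in\Sigma(\beta,L)$ and $0<\delta\le1$. Suppose that $K\ge1$ connected components of $\{f>t-\delta\}$ meet $\{f\ge t\}$, and that their total length is $p$. Then $K\le Cp^\tau\delta^{-1/\beta}$.*

**Proof.** The claim is trivial if the whole circle is a component. Otherwise the $i$th component is an arc of length $l_i$, with an interior maximizer $x_i$. Since $f'(x_i)=0$ when $\beta>1$, we have $\delta\le Ll_i^{\min(\beta,2)}$. This proves the claim if $\beta\le2$, and also if $K\le2r$.

Let $\beta>2$ and $K>2r$, and number the $x_i$ cyclically. The arcs $I_i=[x_i,x_{i+r}]$ have total length $r$, so at least half of them have length at most $2r/K$. By Rolle's theorem, each of $f'',\dots,f^{(r-1)}$ vanishes somewhere in $I_i$. Hence $|f''|\le L|I_i|^{\beta-2}$ on $I_i$. The right endpoint of the $i$th component lies in $I_i$, so $\delta\le L|I_i|^{\beta-2}l_i^2$. Summing $l_i$ over the short arcs gives $p\ge c(\delta K^\beta)^{1/2}$. □

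**Lemma A.2.** *Let $f\in\Sigma(\beta,L)$, $n^{-2}\le\epsilon\le1$ and $|\{f\ge t\}|\ge n^{-2}$. Put $G=\{f\ge t-\epsilon\}$. There are numbers $p$, $u\ge t-\epsilon$ and $\delta\gtrsim\epsilon$, a power of two $k\ge1$ and a cell length $g$ such that*
$$|\{f\ge t\}|\le p\le|G|,\qquad kg\ge p/4,\qquad k\lesssim p^\tau\epsilon^{-1/\beta}.$$
*Moreover, among the cells of length $g$,*

*(a) at least $k$ lie in $\{f\ge u+\delta\}$;*

*(b) at most $k/4$ meet $\{f\ge u\}$ without lying in $G$.*

**Proof.** Put $l=\lceil2\log_2n\rceil$ and $\delta=\epsilon/(3l)$. The measure of the upper level set cannot more than double $l$ times in succession. So some $t'=t-3i\delta$, $0\le i<l$, satisfies $|\{f\ge t'-3\delta\}|\le2p$, where $p=|\{f\ge t'\}|$. Put $u=t'-2\delta$.

Apply Lemma A.1 at the levels $t'$ and $u$. Both numbers of components are at most $K:=Cp^\tau\delta^{-1/\beta}$, and in particular $K\ge1$. Choose $k\in[8K,16K)$ and a dyadic $g$ with $kg\in(p/4,p/2]$. Then $g\gtrsim n^{-2-2/\beta}$, so $g$ is a cell length.

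The whole cells inside the components for the level $t'$ have total length at least $p-2Kg\ge kg$. This proves (a). A cell counted in (b) contains an endpoint of a component for the level $u$, and there are at most $2K\le k/4$ such endpoints. □

We now extract from any alternative a box on which $x_1$ has an effect.

**Lemma A.3.** *Assume A3, A4 and $\Delta(m)^2\ge1/n$. There are $h\in(0,1)$, numbers $v,p_1,\dots,p_d\in(0,1]$ and levels $t_j$ with $\sum_jt_j\ge h^\beta$ that have the following properties. Put $V=\prod_jp_j$, $\epsilon=h^\beta/(4d)$ and $G_j=\{f_j\ge t_j-\epsilon\}$.*

*(a) We have $vh^{2s}V\gtrsim\Delta(m)^2$ and $|G_j|\ge p_j/2$. For $j\ge2$, $p_j$ is the number given by Lemma A.2 for $(f_j,t_j,\epsilon)$.*

*(b) There are $\eta>0$ and unions $E^+,E^-$ of cells of a common length $g_1\gtrsim hv^{1/(2\beta)}p_1^{1-\tau}$ such that $\eta^2|E^+||E^-|\ge cvh^{2s}p_1$ and*
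$$m(x,z)-m(x',z)\ge\eta\,1\{z\in G_2\times\dots\times G_d\}$$
*for all $x\in E^+$, $x'\in E^-$ and all $z$.*

*(c) If $p_1<1$, then $\eta\ge ch^s$, and each of $E^\pm$ contains a set of measure at least $p_1/4$ made of $k_1\lesssim p_1^\tau/h$ cells.*

**Proof.** Let $\pi_j(y)=|\{f_j\ge f_j(y)\}|$. Then $|\{\pi_j\le u\}|\le u$, and hence $\int dy/\max\{\pi_j(y),n^{-2}\}\le1+2\log n$. The points $z$ with some $\pi_j(z_j)<n^{-2}$ contribute $O(n^{-2})$ to $\Delta(m)^2$. So there is a point $z^0$ with all $\pi_j(z^0_j)\ge n^{-2}$ and
$$\operatorname{Var}\{m(\cdot,z^0)\}\prod_{j\ge2}\pi_j(z_j^0)\gtrsim\Delta(m)^2,$$
where the variance refers to the uniform law on $\mathbb T$.

Put $t_j=f_j(z_j^0)$ for $j\ge2$, and $t=\sum_{j\ge2}t_j$. Let $W=(f_1+t)_+$, let $w$ be a median of $W$, and put $\pi(y)=|\{|W-w|\ge y\}|$. By A4,
$$|F(W)-F(w)|\le M(w+|W-w|)^{\gamma-1}|W-w|.$$
Let $y>0$ maximize the upper semicontinuous function $\Phi(y)=(w+y)^{2\gamma-2}y^2\pi(y)$. Splitting the values of $|W-w|$ above $1/n$ into dyadic ranges bounds the variance by $C\{n^{-2}+\Phi(y)\log n\}$. Therefore
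$$\Phi(y)\prod_{j\ge2}\pi_j(z_j^0)\gtrsim\Delta(m)^2.\tag{A.2}$$
In particular, $y^2\gtrsim1/n$ and $\pi(y)\gtrsim1/n$. At least one of the sets $\{W\ge w+y\}$ and $\{W\le w-y\}$ has measure at least $\pi(y)/2$. Call these the upper and the lower alternative.

*Case 1: $w\le4y$.* Put $h^\beta=\min(y,1/2)$ and $v=1$. Put $t_1=w+y-t$ in the upper alternative. In the lower one, where necessarily $w\ge y$, put $t_1=w-t$. Then $\sum_jt_j\ge y$. The sets $\{f_1\ge t_1\}$ and $\{f_1\le t_1-y\}$ both have measure at least $\pi(y)/2$, and one has measure at least $1/2$.

Apply Lemma A.2 to $(f_1,t_1,\epsilon)$ and to $(-f_1,y-t_1,\epsilon)$, obtaining $p^+$ and $p^-$. Let $E^\pm$ be the unions of the cells in part (a) of that lemma. Let $g_1$ be the smaller of the two cell lengths, and let $p_1=\min(p^+,p^-)$. Then
$$g_1\gtrsim hp_1^{1-\tau},\qquad p_1^\tau/h\gtrsim1,\qquad|E^\pm|\ge p_1/4,\qquad|E^+||E^-|\ge p_1/32.$$
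We have $f_1\ge t_1-\epsilon$ on $E^+$ and $f_1\le t_1-h^\beta/2$ on $E^-$. On $G_2\times\dots\times G_d$, the other components sum to at least $t-h^\beta/4$. So A4 gives (b) with $\eta=ch^s$. Part (c) holds with $k_1=\lceil p_1/(4g_1)\rceil$. Since $\Phi(y)\le Ch^{2s}p_1$, (A.2) gives (a).

*Case 2: $w>4y$.* Put $h^\beta=\min(w,1/2)$, $t_1=w-t$, $p_1=1$ and $v=(y/w)^2\pi(y)$. Then $|G_1|\ge1/2$ and $\Phi(y)\le Cvh^{2s}$, so (a) holds. Part (c) is vacuous.

Take cells of length $g$ of order $y^{1/\beta}$, on each of which $f_1$ is within $y/16$ of a polynomial of degree less than $r$. Discard a cell if $|f_1-t_1|\ge4y$ on at least half of it. Maximality of $y$ gives $\pi(4y)\le\pi(y)/16$. Since $4y<w$, the discarded cells have total measure at most $\pi(y)/8$.

On a retained cell, the polynomial is within $5y$ of $t_1$ on half of the cell. Lagrange interpolation at $r$ well separated points of that half bounds its derivative by $Cy/g$. Hence $f_1$ oscillates by at most $y/4$ on the subcells of some length $g_1\ge cy^{1/\beta}\ge chv^{1/(2\beta)}$.

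In the upper alternative, let $E^+$ and $E^-$ consist of the retained subcells that meet $\{f_1\ge t_1+y\}$ and $\{f_1\le t_1\}$, respectively. In the lower alternative, use $\{f_1\ge t_1\}$ and $\{f_1\le t_1-y\}$. Then $|E^+||E^-|\ge c\pi(y)$. The values of $f_1$ on the two sets are separated by an interval of length $y/2$ lying above $t_1-y$. Since $w-y-h^\beta/4\ge w/2$, A4 gives (b) with $\eta=cw^{\gamma-1}y$. □

The following lemma accounts for the exponent (4).

**Lemma A.4.** *Let $0<h<1$, $p_j\in(0,1]$, $V=\prod_jp_j$ and $A(h^{2s}V)^\xi>h$. Let $1\in U\subset\{1,\dots,d\}$ and $\Lambda=A\prod_{j\in U}p_j$. Then at least one of the following holds.*

*(i) $\Lambda^2\ge hp_1^{1+\tau}$.*

*(ii) Some nonempty $J\subset U$, with $1\notin J$ if $p_1=1$, satisfies $A\prod_{j\in U\setminus J}p_j\ge\max_{j\in J}p_j^\tau$.*

**Proof.** Suppose both fail. Then $A<1$. Indeed, if $A\ge1$ and $p_1<1$, then $J=U$ satisfies (ii). If $A\ge1$ and $p_1=1$, then either $J=U\setminus\{1\}$ satisfies (ii), or $U=\{1\}$ and (i) holds. Since $A<1$, the inequality in (ii) now fails for every nonempty $J\subset U$, including the sets excluded there.

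Order $U$ by decreasing $p_j$, and let $A_l$ be $A$ times the first $l$ of these numbers. Take $J$ to be the indices from the $l$th onwards. This shows that the $l$th number exceeds $A_{l-1}^\sigma$, so $A_l\ge A_{l-1}^{1+\sigma}$. Hence $\Lambda\ge A^{(1+\sigma)R}$. The same argument on $U\setminus\{1\}$, started from $Ap_1$, gives $\Lambda\ge(Ap_1)^R$.

Write $A=h^a$, $V=h^q$, $p_1=h^u$ and $\Lambda=h^\lambda$. Then $q,u\ge0$ and
$$1+(1+\tau)u<2\lambda,\qquad\lambda\le\min\{a+q,\ R(a+u),\ R(1+\sigma)a\}.$$
Use the second bound on $\lambda$ if $u\le\sigma a$, and the third otherwise. In both cases $a>a_2$. Next, $u\ge\lambda/R-a$ and $u\ge0$ give, respectively,
$$\Big(2-\frac{1+\tau}R\Big)(a+q)+(1+\tau)a>1,\qquad a+q>\frac12 .$$
The first boundary line passes through $(a_2,q_2)$ and $(a_1,q_1)$. The second passes through $(a_1,q_1)$ and $(1/2,0)$. Since $a_2<a_1<1/2$, the point $(a,q)$ is coordinatewise at least as large as some point on the polygonal line through these three vertices.

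By (4) and $s\ge\beta$, the increasing affine function $a+\xi(2s+q)$ is at least $1$ at each vertex. It is therefore at least $1$ at $(a,q)$. This contradicts $A(h^{2s}V)^\xi>h$. □

**Proof of Theorem 1(a).** Under $\mathrm H_0$, we have $\Pi m=0$, and $m[B']=m[B'']$ in T2. By Lemma 1 and Chebyshev's inequality, the level is at most $1/n+C/\ell_n$.

Under the alternative, take the quantities of Lemma A.3. For $j\ge2$, let $u_j,\delta_j,k_j,g_j$ be the corresponding quantities of Lemma A.2. Put
$$A=nv^{1+\xi}h^{2s+1}V(\log n)^{-C_1},$$
where $C_1$ is large. By Lemma A.3(a), the hypothesis of Lemma A.4 holds once $C_*$ is large enough in terms of $C_1$. We work on the event (2).

Call a factor $B_j$, $j\ge2$, *settled* if $|B_j|\ge p_j/4$ and at least a quarter of $B_j$ lies in $G_j$. Suppose that $B\in\mathcal B_l$ has $B_j=\mathbb T$ for $j\in U$ and settled factors for $j\notin U$, where $1\in U$ and $U$ has at most $d-l$ elements. This is true for $l=0$ and $U=\{1,\dots,d\}$. Apply Lemma A.4.

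*Suppose (i) holds.* A fraction at least $c\prod_{j\in U\setminus\{1\}}p_j$ of $B$ has $z\in G_2\times\dots\times G_d$. Take $g=g_1$. The quantity $\|\Pi m\|^2/|B|$ is the variance, across the cells $I$, of the averages $m[I\times B_2\times\dots\times B_d]$. So Lemma A.3(b) gives
$$\|\Pi m\|^2\ge c|B||E^+||E^-|\eta^2\prod_{j\in U\setminus\{1\}}p_j^2\ge cvh^{2s}V\prod_{j\in U\setminus\{1\}}p_j .$$
Since $v\le1$ and $\xi\ge1/(4\beta)$,
$$n\sqrt{g_1}\,\|\Pi m\|^2\gtrsim(\log n)^{C_1}\Lambda\,(hp_1^{1+\tau})^{-1/2}\ge(\log n)^{C_1}.$$
By (3), T1 rejects with probability tending to one.

*Suppose (ii) holds.* Put $\pi=\prod_{j\in U\setminus J}p_j$ and $k=\max_{j\in J}k_j$. Every box $B'$ used below has $|B'|\ge cV/\pi$, so
$$\frac{(h^s\pi)^2}{e(k,B')^2}\gtrsim\frac{nh^{2s+1}V\pi}{\max_{j\in J}p_j^\tau}\ge(\log n)^{C_1}.\tag{A.3}$$

If $1\in J$, then $p_1<1$. Replace each $B_j$, $j\in J\setminus\{1\}$, by $k_j$ cells from Lemma A.2(a). Replace $B_1$ in turn by the two sets of Lemma A.3(c). The averages of $m$ over the two resulting boxes differ by at least $ch^s\pi$. By (A.3), T2 rejects.

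If $1\notin J$, then $l\le d-2$. Let $\hat B$ be the box selected in round $l+1$ for $B$, $J$ and $(k_j,g_j)_{j\in J}$. Call a cell on axis $j$ *low* if $f_j<u_j$ throughout it. By Lemma A.2(b), a union of $k_j$ cells is settled if at most half of them are low.

Suppose that more than half of the cells of $\hat B_j$ are low for some $j\in J$. On every axis in $J$, exchange the low cells for unused cells from Lemma A.2(a), treating axis $j$ last. There are enough such cells, and no exchange decreases the average of $m$, because $F$ is monotone.

Before the last exchange, the other factors in $J$ are settled. So a fraction at least $c\pi$ of the box has $x_i\in G_i$ for all $i\ne j$. At these points $u_j+\sum_{i\ne j}f_i(x_i)\ge3h^\beta/4$. By A4, the last exchange raises the average by at least
$$c\pi h^{\beta(\gamma-1)}\delta_j\gtrsim h^s\pi .$$
In view of (2) and (A.3), this contradicts the choice of $\hat B$. Hence all $\hat B_j$, $j\in J$, are settled, and we continue with $\hat B$ and $U\setminus J$.

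The last case reduces $U$, so it occurs at most $d-1$ times. One of the two rejecting cases is therefore reached. □

For the lower bound, it suffices to consider the uniform design. Indeed, rejection sampling turns a uniform sample of size $\lceil2Mn\rceil$ into a sample of size $n$ from $\varphi$, with probability tending to one. Let $Y$ given $X$ be Bernoulli.

We treat the last two terms of (4) first. If $s\le1/4$, neither exceeds the first term, because $4s(1-a_i)\le2s+1/2-a_i\le2s+q_i$. So assume $s>1/4$, and fix $i\in\{1,2\}$.

Put $A=h^{a_i}$. Let $p_1=1$ if $i=1$, and $p_1=A^\sigma$ if $i=2$. Define
$$p_j=(Ap_1\cdots p_{j-1})^\sigma\quad(j\ge2),\qquad Q=p_2\cdots p_d,\qquad V=p_1Q.$$
Then $AV=(Ap_1)^R$. It follows that $V=h^{q_i}$ and
$$A\le p_1^\tau,\qquad Q^{-2}=A^2p_1^{1-\tau}/h\le p_2^\tau/h.\tag{A.4}$$
Choose $h$ by $nh^{2s+1}V=A$. Then $h^{2s}V=n^{-1/(1+\xi_i)}$, where $\xi_i=(1-a_i)/(2s+q_i)$. Note that $p_j^\tau\ge AV\ge h$. Put
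$$K_j=8\lceil p_j^\tau/h\rceil,\qquad N_j=\lceil1/p_j\rceil,\qquad g_j=1/(2K_jN_j).$$

Divide axis $j$ into $K_j$ equal arcs, and choose *centres* independently for the different axes, as follows.

- For $j\ge2$, divide the middle half of each arc into $N_j$ intervals of length $g_j$. Select one of them uniformly, independently across arcs. The centres are the midpoints of the selected intervals, and $S_j$ is the union of these intervals.
- For $j=1$, take a Poisson process of intensity $K_1$ on $\mathbb T$. The centres are its points that have no other point within distance $1/K_1$. This is the stationary hard-core process of Matérn (1960).

Let $w_j=g_j$ if $\beta\le2$, and $w_j=1/(2K_j)$ otherwise. With $\psi(y)=(1-4y^2)_+^{r+1}$ and $\epsilon=c_0h^\beta$, define
$$f_j(x)=\epsilon\Big(\frac{w_j}{g_j}\Big)^2\Big\{\sum_{\text{centres }y}\psi\Big(\frac{x-y}{w_j}\Big)-1\Big\},\qquad m=F\Big(\epsilon+\sum_jf_j\Big).$$
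The bumps have disjoint supports, and $\epsilon(w_j/g_j)^2w_j^{-\beta}\le Cc_0$. So A3 holds for small $c_0$, with $\epsilon$ absorbed into one component.

We have $f_j\le0$ everywhere, and $f_j\le-\epsilon$ at distance at least $g_j/2$ from the centres. Thus, with $B=S_2\times\dots\times S_d$ and $\eta=F(\epsilon)-b$,
$$m(x_1,z)=b+\eta D(x_1,z)1_B(z),\qquad0\le D\le1 .$$
Here $D$ depends on $z$ only through the position of each $z_j$ within its interval, and is zero if some $z_j$ lies in no interval. So $D$ is independent of $B$. It vanishes unless $x_1$ is within $g_1/2$ of a centre. Also $\eta$ has order $c_0^\gamma h^s$, and hence
$$n\eta^2V\le\kappa A/h,\tag{A.5}$$
where $\kappa$ can be made arbitrarily small through $c_0$.

The restrictions of $D$ to arcs on axis 1 whose indices are congruent modulo 4 are independent. The same holds for the numbers of centres in these arcs. By Chebyshev's inequality, axis 1 has at least $cK_1$ centres with probability tending to one. Moreover, $m-b\ge c\eta$ when every coordinate is within $cg_j$ of a centre, while $m=b$ for at least half of the values of $x_1$. Hence, with probability tending to one,
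$$\Delta(m)^2\ge c\eta^2V.\tag{A.6}$$

By stationarity, $D_0(z)=ED(x_1,z)$ does not depend on $x_1$. Put $\bar D(z)=\int D(x_1,z)\,dx_1$. Both $D_0$ and $\bar D$ are at most $K_1g_1\le p_1$. Define
$$m_0=b+\eta D_01_B,\qquad\tilde m=m_0+\eta(D-\bar D)1_B .$$
The function $m_0$ satisfies $\mathrm H_0$. It equals $F_0(\sum_{j\ge2}f_j)$ with $F_0(t)=EF\{t+\epsilon+f_1(0)\}$, as used in Section 4.

Let $P_1,P_0,\tilde P$ be the mixture laws of the sample under $m,m_0,\tilde m$. Let $\mathcal D=(Z_l,Y_l)_{l\le n}$ be the data without the first covariate. Let $B,B'$ be independent draws from the posterior law of the box given $\mathcal D$ under $P_0$, and put $\omega=|B\cap B'|/|B|$.

**Lemma A.5.** *For small $\kappa$, the total variation distance satisfies*
$$\mathrm{TV}(P_1,P_0)\le\big[E_0\exp\{C\kappa^2\omega^2/Q^2+o(1)\}-1\big]^{1/2}+o(1).$$

**Proof.** Over one arc, $D$ has integral at most $2g_1$, and $D_0$ and $\bar D$ have integrals at most $g_1$. Hence $\operatorname{Var}\bar D(z)\le CK_1g_1^2\le Cp_1g_1$. Note that $g_1\le hp_1^{1-\tau}$. By (A.5), the expected Kullback–Leibler divergence between the samples under $m$ and $\tilde m$ is at most $Cn\eta^2Qp_1g_1\le C\kappa A=o(1)$. We may therefore replace $P_1$ by $\tilde P$.

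Since $\int\tilde m\,dx_1=m_0$, the pair $(B,\mathcal D)$ has the same law under $\tilde P$ and $P_0$, and it is independent of $D$. Given $(B,\mathcal D,D)$, the first covariates are independent. They are uniform under $P_0$. Under $\tilde P$ they have the densities
$$1+\eta\zeta_l(D-\bar D)(\cdot,Z_l)1_B(Z_l),$$
where $\zeta_l=(Y_l-b_l)/\{b_l(1-b_l)\}$ and $b_l=b+\eta D_0(Z_l)$. The $\zeta_l$ are bounded.

Let $\mathcal L=d\tilde P/dP_0$, and let $D'$ be an independent copy of $D$. Integrating out the first covariates and using $1+x\le e^x$ gives
$$E_0(\mathcal L^2\mid\mathcal D)\le E\Big[\exp\Big\{\sum_l\lambda_l\Gamma(Z_l)\Big\}\Bigm|\mathcal D\Big],$$
where
$$\lambda_l=\eta^2\zeta_l^21_{B\cap B'}(Z_l),\qquad\Gamma=\int(D-\bar D)(D'-\bar D')\,dx_1=\int(D-D_0)(D'-\bar D')\,dx_1 .$$

Fix $z$ and $D'$, and split the last integral over the $K_1$ arcs. Each term has mean zero, is bounded by $3g_1$, and has mean absolute value at most $6p_1g_1$. Its variance is therefore at most $18p_1g_1^2$. Hölder's inequality over the four residue classes, and independence within each class, give
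$$Ee^{\lambda\Gamma(z)}\le\exp(CK_1p_1g_1^2\lambda^2)\le\exp(Chp_1^{3-\tau}\lambda^2),\qquad0\le\lambda g_1\le1.$$
By Jensen's inequality, the same bound holds for $E\exp\{\sum_l\lambda_l\Gamma(Z_l)\}$ given $(\mathcal D,B,B')$, with $\lambda=\sum_l\lambda_l$.

There are at most $\exp(CK_2\log n)$ pairs $(B,B')$. By the binomial Chernoff bound, there is an event $\mathcal E$, determined by the $Z_l$ and of probability tending to one, on which all pairs satisfy
$$\lambda\le C\eta^2(nQ\omega+K_2\log n)\le\frac{C\kappa A\omega}{hp_1}+Ch^{2s-1}\log n.\tag{A.7}$$
By (A.4), $\lambda g_1\le C\kappa+o(1)\le1$ on $\mathcal E$. By (A.4) and $s>1/4$,
$$hp_1^{3-\tau}\lambda^2\le C\kappa^2\omega^2/Q^2+o(1).$$
Finally, $E_0(\mathcal L\mid\mathcal D)=1$. The Cauchy–Schwarz inequality on $\mathcal E$ completes the proof. □

It remains to show that the posterior does not locate the box. We transfer a tail bound from the prior by a second moment argument, an idea used for planted matrix models by Banks et al. (2018).

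**Lemma A.6.** *For small $\kappa$ and all $t\ge8^dQ$, we have $P_0(\omega\ge t)\le Ce^{-cK_2t}$.*

**Proof.** First let $B,B'$ be independent draws from the prior. The number $O_j$ of intervals they share on axis $j$ is binomial with mean at most $K_jp_j$. So $\Pr(O_j\ge x)\le e^{-x}$ for $x\ge8K_jp_j$. Also $\omega=\prod_{j\ge2}O_j/K_j$.

If $\omega\ge8^dQ$, there is a least $j$ with $O_j>8K_jp_j$. The definition of the $p_j$ gives $p_j^\tau=p_2^\tau\,p_2\cdots p_{j-1}$. Hence
$$\omega\le8^dp_2\cdots p_{j-1}O_j/K_j\le CO_j/K_2 .$$
Under the prior, therefore, $\Pr(\omega\ge t)\le de^{-cK_2t}$ for $t\ge8^dQ$.

Let $P_b$ be the law of $\mathcal D$ when $m\equiv b$. Let $\ell_B$ be the likelihood ratio of $\mathcal D$ under $m_0$, for a given $B$, with respect to $P_b$. By (A.5) and $D_0\le p_1$,
$$E_b\ell_B\ell_{B'}\le\exp(Cn\eta^2p_1^2Q\omega)\le\exp(C\kappa K_2\omega).$$
Let $\bar\ell$ and $W_t$ be the prior means of $\ell_B$ and of $\ell_B\ell_{B'}1\{\omega\ge t\}$. Then $W_t\le\bar\ell^{\,2}$, so
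$$P_0(\omega\ge t)=E_b(W_t/\bar\ell)\le E_bW_t^{1/2}\le\big[E_{\rm prior}\,e^{C\kappa K_2\omega}1\{\omega\ge t\}\big]^{1/2}.$$
For small $\kappa$, integrating the prior tail bound gives the claim. □

**Proof of Theorem 1(b).** By (A.4), $\omega^2/Q^2\le K_2\omega$ and $K_2Q\ge1/Q\to\infty$. For small $\kappa$, Lemma A.6 therefore gives
$$E_0\exp(C\kappa^2\omega^2/Q^2)\le\exp(64^dC\kappa^2)+o(1).$$
By Lemma A.5, $\limsup\mathrm{TV}(P_1,P_0)$ can be made arbitrarily small through $c_0$. Together with (A.6), this proves the lower bound for the last two terms of (4).

For the first term, and any $\beta>0$, take $p_1=Q=V=1$, $B=\mathbb T^{d-1}$ and $A=\sqrt h$, with $nh^{2\beta+1}=A$. Construct $f_1$ as above, so that $0\le\epsilon+f_1\le\epsilon$. Fix a small $t_0>0$ with $F(t_0)<1$, and put $m=F(t_0+\epsilon+f_1)$. Replace $b$ by $F(t_0)$, and $\eta$ by $F(t_0+\epsilon)-F(t_0)$, which has order $c_0h^\beta$.

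Then (A.5) and (A.6) hold, and $\omega=1$. The proof of Lemma A.5 applies with the deterministic bound $\lambda\le Cn\eta^2\le C\kappa h^{-1/2}$ in place of (A.7). It gives $\mathrm{TV}(P_1,P_0)\le C\kappa+o(1)$, at a separation of order $h^\beta=n^{-2\beta/(4\beta+1)}$. □

**Proof of Theorem 2.** For each dyadic $\epsilon\in[1/n,1]$, choose a cell length $h\le1/4$ of order $\epsilon^{1/\beta}$ with $ML(2h)^\beta\le\epsilon/4$. In the supremum norm, $\Sigma(\beta,L)$ has an $\epsilon$-net of log-cardinality $O(\epsilon^{-1/\beta})$ (Kolmogorov and Tikhomirov, 1959). So the functions (1) have an $\epsilon/8$-net of log-cardinality at most $C/h$. If $F$ is unknown, a net for $F$ adds $C/\epsilon$, which is at most $C/h$ when $\beta\le1$.

For $m'$ in the net, put $\Omega'=\{(x,x',z):m'(x,z)-m'(x',z)\ge\epsilon/2\}$ and
$$\phi(x,z)=\int\{1_{\Omega'}(x,x',z)-1_{\Omega'}(x',x,z)\}\,dx' .$$
Then $|\phi|\le1$, $\|\phi\|^2\le2|\Omega'|$ and
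$$\int m\phi=\int_{\Omega'}\{m(x,z)-m(x',z)\}\,dx\,dx'\,dz .$$
Reject if T1 holds with $B=\mathbb T^d$. Also reject if some $N^{-1}\sum_i\tilde Y_i\phi(X_i)$ exceeds the bound (A.1), with $y$ a large multiple of $1/h+\log n$. Under $\mathrm H_0$ every $\int m\phi$ is zero, so the level tends to zero.

Under the alternative, $\Delta(m)^2=\int\{m(x,z)-m(x',z)\}_+^2\,dx\,dx'\,dz$. So for some dyadic $\epsilon$, the set $\Omega=\{m(x,z)-m(x',z)\ge\epsilon\}$ satisfies
$$S:=\epsilon^2|\Omega|\gtrsim\Delta(m)^2.$$
Put $\bar n=n(\log n)^{-C_1}$ with $C_1$ large. For the net point closest to $m$, we have $\Omega'\supset\Omega$ and $\int m\phi\ge\epsilon|\Omega'|/4$. Hence the test rejects with probability tending to one if $\bar nSh\ge1$.

Since $\beta\le2$, the cell of each $x$ has a neighbour $I^+(x)$ on which $f_1\ge f_1(x)-\epsilon/(4M)$. For $\beta>1$, move in the direction of $f_1'(x)$; for $\beta\le1$, either neighbour will do. Likewise there is a neighbour $I^-(x)$ on which $f_1\le f_1(x)+\epsilon/(4M)$.

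Let $\mu(I)=m[I\times\mathbb T^{d-1}]$. If the section $\Omega_{x,x'}$ of $\Omega$ is nonempty, then $f_1(x)-f_1(x')\ge\epsilon/M$. Because $F$ is monotone and Lipschitz,
$$\mu\{I^+(x)\}-\mu\{I^-(x')\}\ge\epsilon|\Omega_{x,x'}|/2 .$$
Each cell equals $I^+(x)$ for a set of $x$ of measure at most $2h$, and similarly for $I^-$. Squaring and integrating over $(x,x')$ gives, for $g=h$,
$$\|\Pi m\|^2\ge c\epsilon^2|\Omega|^2\ge cS^2h^{-2\beta}.$$
So T1 rejects with probability tending to one if $\bar nS^2\ge h^{2\beta-1/2}$.

If both conditions fail, then $\beta\ge1/4$ gives $\bar nS^2<(\bar nS)^{1/2-2\beta}$, that is, $S<\bar n^{-2\theta_\infty}$. This is impossible for large $C_*$.

The last assertion follows from Theorem 1(b), since for $\gamma=1$ and $\beta\ge1/4$ the exponent (4) tends to $\theta_\infty$ as $d\to\infty$. □
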